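# Bisection Width and Torpid Mixing of the Large-$q$ Swendsen–Wang Algorithm on Vertex-Transitive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Swendsen–Wang algorithm for the ferromagnetic $q$-state Potts model on a finite connected vertex-transitive graph. Let $n$ be the number of vertices, $\Delta$ the degree and $h$ the edge expansion. Put $w=hn$, which is the bisection width up to a factor of 3. We prove that there is an absolute constant $q_0$ such that, if $q\ge q_0$ and $w\ge\Delta\log n$, the algorithm needs at least $q^{w/(400\Delta)}/(16q)$ steps to mix at some inverse temperature of order $\Delta^{-1}\log q$. Conversely, for every $q\ge2$ it mixes in $n^{O(1)}q^{O(w)}$ steps at every temperature. Thus, for bounded degree and fixed $q\ge q_0$, the algorithm mixes rapidly, uniformly in the temperature, if and only if the bisection width is $O(\log n)$. For edge-transitive graphs of any degree, the exponent in the lower bound has the correct order at the temperature in question. The proof rests on a Peierls argument that uses only monotonicity and transitivity.

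# 1 Introduction

The Swendsen–Wang algorithm [28] samples from the Potts model by recoloring whole clusters of vertices at once. This lets it move freely between the ordered phases. It may still fail to move between an ordered phase and a disordered one, and then its mixing is *torpid*. In this paper we ask which homogeneous graphs cause this failure. When the number of colors exceeds an absolute constant, we answer the question for all vertex-transitive graphs of bounded degree. Our lower bound also holds for unbounded degree.

Throughout, a *transitive graph* is a finite, connected, simple, vertex-transitive graph $G=(V,E)$ with $n\ge2$ vertices and degree $\Delta$. For $A\subset V$, let $\bar A=V\setminus A$, and let $\partial A$ be the set of edges between $A$ and $\bar A$. Put

$$h=\min_{0<|A|\le n/2}\frac{|\partial A|}{|A|},\qquad w=hn .$$

The bisection width $b$ is the least value of $|\partial A|$ with $n/3\le|A|\le 2n/3$. It satisfies $b\le w\le 3b$ (see Section 4). Each orbit of $\mathrm{Aut}(G)$ on $E$ is a regular spanning subgraph, and we write $\Delta_0$ for the least degree of such an orbit. So $\Delta_0\ge1$, and $\Delta_0=\Delta$ if $G$ is edge-transitive.

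For a coloring $\sigma:V\to[q]$, let $D(\sigma)$ count the edges whose ends have different colors. The Potts distribution at inverse temperature $\beta\ge0$ is

$$\mu(\sigma)=e^{-\beta D(\sigma)}/Z .$$

We write $\tau_{SW}$ and $\tau_{GD}$ for the mixing times of the Swendsen–Wang algorithm and of Glauber dynamics.

Torpid mixing of the Swendsen–Wang algorithm was found by Gore and Jerrum [18] on the complete graph, where the correct order of the exponent was later obtained in [17]. Borgs, Chayes, Frieze, Kim, Tetali, Vigoda and Vu [8], whose paper is our starting point, proved it on the torus $(\mathbb Z/L\mathbb Z)^d$ for $d\ge2$ and $q$ large in terms of $d$. In that setting, Borgs, Chayes and Tetali [9] showed that the exponent has order $L^{d-1}$. Gheissari and Lubetzky [16] treated $d=2$ and all $q>4$. Expanders and random regular graphs are studied in [21] and [11].

These proofs depend on the particular geometry. They use mean-field or moment computations, Pirogov–Sinai theory, planarity, or strong expansion. A Pirogov–Sinai theory for the hard-core model on more general graphs, under assumptions on their cycles and isoperimetry, is developed in [10].

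Our first result assumes only that the graph is not too narrow. The number of colors it requires depends on neither the graph nor its degree.

**Theorem 1** *There is an absolute constant $q_0$ with the following property. Let $G$ be a transitive graph with $w\ge\Delta\log n$, and let $q\ge q_0$. Then there is $\beta_G$ with*

$$\frac{\log q}{2\Delta}\le\beta_G\le\frac{64\log q}{\Delta}$$

*such that:*

**(a)** *If $|\beta-\beta_G|\le \beta_G h/(200\Delta)$, then*

$$\tau_{SW}\ge \frac{1}{16q}\,q^{w/(400\Delta)} .$$

**(b)** *If $\beta\ge\beta_G$, then every ergodic Markov chain that has stationary distribution $\mu$ and recolors at most $4n/5$ vertices per step has mixing time at least $e^{\beta w/100}/(8q)$. This includes Glauber dynamics.*

Our second result bounds the mixing times from above by the same parameter. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

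**Theorem 2** *For every transitive graph, every $q\ge2$ and every $\beta\ge0$:*

**(a)** $\tau_{SW}\le n^Cq^{Cw}$.

**(b)** $\max\{\tau_{SW},\tau_{GD}\}\le (nq)^C e^{C\beta w\Delta/\Delta_0}$.

**Corollary** *Let $q\ge q_0$.*

**(a)** *There are constants $K_1,K_2>0$, depending only on $q$ and $\Delta$, such that every transitive graph of degree $\Delta$ satisfies*

$$n^{-K_2}e^{K_1w}\le\sup_{\beta\ge0}\tau_{SW}\le n^{K_2}e^{K_2w}.$$

*For a family of bounded degree, $\sup_\beta\tau_{SW}$ is therefore polynomial in $n$ if and only if $w=O(\log n)$.*

**(b)** *If $G$ is transitive and edge-transitive, $w\ge\Delta\log n$ and $n\ge C$, then at $\beta=\beta_G$,*

$$q^{cw/\Delta}\le\tau_{SW}\le q^{Cw/\Delta}.$$

For example, part (b) gives $q^{\Theta(n)}$ on the complete graph and $q^{\Theta(2^d/d)}$ on the hypercube $\{0,1\}^d$. On the torus of side $L$ and dimension $d\ge2$, where $h$ has order $1/L$ [7], it gives $q^{\Theta(L^{d-1}/d)}$. In all these cases $q_0$ is the same and the implied constants are absolute. We have not tried to make $q_0$ small. When $\Delta/\Delta_0$ is unbounded, our upper and lower bounds need not match.

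Theorem 1 comes from a general statement about random sets. A function $\nu\ge0$ on the subsets of $V$ is *log-supermodular* if $\nu(A)\nu(B)\le\nu(A\cup B)\nu(A\cap B)$ for all $A,B$. Put

$$\theta=\frac1\Delta+\frac{\log n}{w}.$$

**Theorem 3** *There is an absolute constant $C_0$ with the following property. Let $G$ be a transitive graph and let $J\ge C_0\theta$. Let $W$ be a random subset of $V$ whose law $\pi$ is invariant under $\mathrm{Aut}(G)$, and suppose that $A\mapsto\pi(A)e^{J|\partial A|}$ is log-supermodular. Then*

$$\mathbf E\exp\Big(\frac{Jw}{4}\cdot\frac{|W||\bar W|}{n^2}\Big)\le\exp\Big(\frac{Jw}{4}\,e^{-J\Delta/16}\Big),\tag{1}$$

*and*

$$\Pr\big(n/10\le|W|\le 9n/10\big)\le e^{-Jw/50}.\tag{2}$$

No symmetry between $W$ and $\bar W$ is assumed, and no parameter is tuned to a point of coexistence. We apply the theorem to one color class of the Potts model. On lattices, such forbidden ranges of densities can be obtained from reflection positivity [5]. Our substitute for reflection positivity is Lemma 8.

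A Peierls argument also needs a count of cutsets. The lattice count of Lebowitz and Mazel [24], used in [8], carries a factor $\log d$ in the exponent. We avoid this loss by counting only cutsets with well-connected sides and assembling all others from them. For general graphs, cutset counts and percolation are related by Easo, Severo and Tassion [13]. Hartarsky, Severo and Teixeira [20] deduce percolation from isoperimetry, and obtain $p_c\le C/\Delta$ for infinite transitive graphs of superlinear growth. Our Lemma 6 is in the spirit of these works, and its proof uses Karger's random contraction method [23].

The geometric input is that the isoperimetric profile of a transitive graph grows polynomially until the graph becomes one-dimensional. Results of this kind appear in [3], [12] and [29], and are applied to percolation on finite graphs in [22]. We give a direct proof of the version we need. It also produces the vertex ordering behind Theorem 2.

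# 2 Mixing Time

Let $P$ be an ergodic chain on a finite set, with stationary distribution $\pi$. Its mixing time $\tau$ is the least $t$ for which $P^t(x,\cdot)$ is within $1/4$ of $\pi$ in variation distance for every $x$. We use three standard facts [25].

First, write $Q(S,S')=\sum_{x\in S,\,y\in S'}\pi(x)P(x,y)$. If $0<\pi(S)\le1/2$, then

$$\tau\ge\frac{\pi(S)}{4Q(S,\bar S)} .\tag{3}$$

This does not require reversibility.

Second, if $P$ is reversible with nonnegative eigenvalues and spectral gap $\gamma$, then

$$\tau\le 1+\gamma^{-1}\log(4/\pi_{\min}).\tag{4}$$

Third, suppose that $P$ is reversible and that each pair of states $(x,y)$ is joined by a chosen path of at most $m$ transitions. Give that path the weight $\pi(x)\pi(y)$. If the total weight through each transition $(z,z')$ is at most $\varrho\,\pi(z)P(z,z')$, then

$$\gamma^{-1}\le m\varrho .\tag{5}$$

# 3 The Algorithms

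Let $p=1-e^{-\beta}$.

**Glauber dynamics:** Pick a uniform vertex, and resample its color from $\mu$ conditioned on all other colors.

**Swendsen–Wang algorithm:** From a coloring $\sigma$,

**SW1** Form $\omega\subset E$ by including each monochromatic edge independently with probability $p$.

**SW2** Give the components of $(V,\omega)$ independent uniform colors.

If $\sigma$ has law $\mu$, the pair $(\sigma,\omega)$ has the Edwards–Sokal distribution [14]. Under this distribution, SW2 describes the conditional law of $\sigma$ given $\omega$. The law of $\omega$ is

$$\phi(\omega)\propto p^{|\omega|}(1-p)^{|E|-|\omega|}q^{\kappa(\omega)},$$

where $\kappa(\omega)$ is the number of components.

The upper bounds use two auxiliary chains.

- The *bond chain* picks a uniform edge and resamples it. The edge is included with probability $p$ if its ends are connected in the current $\omega$, and with probability $p/q$ otherwise.
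- The *vertex chain* picks a uniform vertex $v$ and performs SW1. If $v$ is isolated in $\omega$, it receives a uniform color. No other color changes.

The following comparisons are due to Ullrich [30] and to Blanca, Caputo, Sinclair and Vigoda [6].

**Lemma 1** *For $\beta>0$, the Swendsen–Wang chain has nonnegative eigenvalues, and its spectral gap is at least that of either auxiliary chain.*

**Proof:** Work in $L^2$ of the Edwards–Sokal distribution. Let $\mathsf S$ and $\mathsf B$ be conditional expectation given $\sigma$ and given $\omega$. Let $\mathsf S_e$ and $\mathsf B_v$ be conditional expectation given everything except the state of $e$, and given everything except $\sigma_v$. These are orthogonal projections with $\mathsf S\le\mathsf S_e$ and $\mathsf B\le\mathsf B_v$.

The Swendsen–Wang operator is $\mathsf{SBS}\ge0$. It is at most the average of the operators $\mathsf S\mathsf B_v\mathsf S$, which is the vertex chain. It also has the same nonzero eigenvalues as $\mathsf{BSB}$. The latter is at most the average of the operators $\mathsf B\mathsf S_e\mathsf B$, which is the bond chain. $\square$

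# 4 Isoperimetry in Transitive Graphs

Mader's theorem [26] states that in a transitive graph

$$|\partial A|\ge\Delta\qquad\text{whenever }\emptyset\ne A\ne V.\tag{6}$$

For real $s\in[1,n/2]$, put

$$h(s)=\min_{0<|A|\le s}\frac{|\partial A|}{|A|},\qquad\psi(s)=s\,h(s).$$

Then $|\partial A|\ge\psi(|A|)$ when $0<|A|\le n/2$. By (6), $\psi(s)\ge\Delta$ and $w\ge2\Delta$.

A *$(k,s)$-sweep* of $X\subset V$ is a sequence $\emptyset=X_0\subset\dots\subset X_m=X$ in which each increment has at most $s$ vertices, and at most $k$ edges join each $X_i$ to $X\setminus X_i$.

We begin by averaging over automorphisms, as in [2].

**Lemma 2** *Let $A\ne\emptyset$ and $\eta=|\partial A|/|A|$. For a uniform $g\in\mathrm{Aut}(G)$, put $\delta(x,y)=\Pr(y\notin gA\mid x\in gA)$.*

**(a)** *$\delta$ is an invariant pseudometric. For every $x$,*

$$\sum_y(1-\delta(x,y))=|A|,\qquad\sum_{y\sim x}\delta(x,y)=\eta .$$

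*In particular, $\delta(x,y)\le\eta/\Delta_0$ for every edge $xy$.*

**(b)** *Every $X\subset V$ can be partitioned into parts of size at most $|A|$, with at most $\eta|X|$ edges between different parts.*

**(c)** *For each integer $j\ge1$ there is a random nonempty set $Y$ such that $\mathbf E\,(|\partial Y|/|Y|)\le j\eta$ and, for every $x$,*

$$\mathbf E|Y|=\sum_y(1-\delta(x,y))^j.$$

**Proof:** **(a)** Every vertex lies in $gA$ with probability $|A|/n$. Hence

$$\delta(x,y)=\frac{n}{2|A|}\,\mathbf E\,|1_{gA}(x)-1_{gA}(y)|,$$

which is an invariant pseudometric. The two sums do not depend on $x$, and averaging over $x$ evaluates them. The last claim holds because $\delta$ is constant on each edge orbit.

**(b)** Take independent uniform automorphisms $g_1,g_2,\dots$, and assign each vertex of $X$ to the first set $g_iA$ that contains it. The ends of an edge $xy$ are separated with probability at most $2\delta(x,y)$. By (a), the expected number of separated edges is at most $\eta|X|$.

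**(c)** Choose $(x,g_1,\dots,g_j)$ uniformly subject to $x\in Y:=\bigcap_i g_iA$. Given $x$, a vertex $y$ lies in $Y$ with probability $(1-\delta(x,y))^j$. This gives $\mathbf E|Y|$. Given the $g_i$, the vertex $x$ is uniform in $Y$. So $\mathbf E(|\partial Y|/|Y|)$ is the expected number of neighbors of $x$ outside $Y$, which is at most $j\eta$. $\square$

Apply (b) with $X=V$ and a set $A$ attaining $h$. Some union of parts has between $n/3$ and $2n/3$ vertices, so $b\le w$. The bound $w\le3b$ follows from the definition of $h$.

The next lemma adapts the tripod argument of Benjamini, Finucane and Tessera [3].

**Lemma 3** *Let $H$ be a transitive graph, and let $N(r)$ be the size of its balls of radius $r$. Let $m\ge1$ be an integer, let $R=4\cdot9^m$, and suppose that $N(R)<12^mN(1)$. Then, for every vertex $o$ and integer $a\ge0$,*

$$\big|\{y:\ a\le \mathrm{dist}_H(o,y)\le a+R/2\}\big|\le11N(R).$$

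**Proof in Appendix A**

**Lemma 4** *There are absolute constants $r\in(0,1)$ and $M\ge2$ with the following property. If*

$$M\le s\le n/2,\qquad h(s)\le r\Delta_0,\qquad\psi(s)\le2\psi(s/M),$$

*then $V$ has a $(440\psi(s),44s)$-sweep.*

**Proof in Appendix B**

Part (a) of the next lemma is used for the lower bounds, and part (b) for the upper bounds. Define $\alpha\in(0,1]$ by $M^\alpha=2$.

**Lemma 5** **(a)** *There is an absolute constant $c_1>0$ such that, for $1\le s\le n/2$,*

$$\psi(s)\ge c_1\min\{\Delta(s/\Delta)^\alpha,\ w\}.$$

**(b)** *$V$ has a $(Cw,\,Cw/\Delta_0)$-sweep.*

**Proof:** **(a)** Take $c_1=\min\{r,1/1760\}$. For $s\le M\Delta$, the claim follows from $\psi(s)\ge\Delta$. For larger $s$, assume it for $s/M$.

If $h(s)>r\Delta_0$, then $\psi(s)\ge rs\ge r\Delta(s/\Delta)^\alpha$. If $\psi(s)>2\psi(s/M)$, the claim follows from the inductive assumption and $M^\alpha=2$.

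In the remaining case Lemma 4 applies. If $44s\le n/4$, its sweep contains a set of size between $n/4$ and $n/2$, so $w\le1760\psi(s)$. If $44s>n/4$, then $\psi(s)\ge hs\ge w/176$.

**(b)** We first show that

$$\psi(s)\le288w\qquad\text{for }96w/\Delta_0\le s\le n/2.\tag{7}$$

Apply Lemma 2 to a set $A$ attaining $h$, with

$$j=\lceil48n/s\rceil\le96n/s\le\Delta_0/h.$$

Fix a vertex $o$. The function $f=j\delta(o,\cdot)$ vanishes at $o$, changes by at most 1 along each edge, and has average at least $j/2$. So for each integer $i\in[0,j/4]$ there is a vertex $x_i$ with $f(x_i)\in[2i,2i+1]$. These values are at least 1 apart. Hence, for every $y$,

$$\sum_i(1-\delta(x_i,y))^j\le\sum_ie^{-|f(x_i)-f(y)|}\le4 .$$

Summing over $y$ gives $\mathbf E|Y|\le16n/j$. By Markov's inequality, some value of $Y$ has both $|Y|\le48n/j\le s$ and $|\partial Y|/|Y|\le3jh$. This proves (7).

Put $s_0=288w/(r\Delta_0)$ and $s_i=M^is_0$. If $s_0>n/2$, a sweep with one step suffices. Otherwise (7) gives $\psi(s)\le288w$ and $h(s)\le r\Delta_0$ on $[s_0,n/2]$. Let $\ell\ge1$ be the first index for which $s_\ell>n/2$ or $\psi(s_\ell)\le2\psi(s_{\ell-1})$. Before this index the values $\psi(s_i)$ at least double, so

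$$\sum_{i<\ell}\psi(s_i)\le576w .$$

Let $k(s)$ be the least $k$ such that every set of at most $s$ vertices has a $(k,s_0)$-sweep. Then $k(s_0)=0$. Sweeping the parts of Lemma 2(b) one after another shows that

$$k(us)\le k(s)+u\psi(s)\qquad(u\ge1,\ 1\le s\le n/2).$$

It follows that $k(44s_\ell)\le44M\sum_{i<\ell}\psi(s_i)\le Cw$.

If $s_\ell>n/2$, we are done. Otherwise take the sweep $(X_i)$ that Lemma 4 gives at $s_\ell$, and refine each increment by a $(k(44s_\ell),s_0)$-sweep. A resulting set between $X_i$ and $X_{i+1}$ has at most $|\partial X_i|+|\partial X_{i+1}|+k(44s_\ell)\le Cw$ boundary edges. $\square$

# 5 Firm Cutsets

Call a set $B$ with $\emptyset\ne B\ne V$ *firm* if neither $B$ nor $\bar B$ can be split into two nonempty parts joined by fewer than $\Delta/16$ edges. The boundary of a firm set is a minimal cutset.

**Lemma 6** *There is an absolute constant $C_1$ such that, for all distinct $x,y\in V$,*

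$$\sum_{B\text{ firm}:\ x\in B,\ y\notin B}e^{-C_1\theta|\partial B|}\le1 .$$

**Proof:** Start from the partition of $V$ into singletons. Call a part *free* if it contains neither $x$ nor $y$. While a free part exists, select a smallest free part $U$, choose a uniform edge of $\partial U$, and merge $U$ with the part at the other end. Output the final part containing $x$. It is enough to show that each firm $B$ in the sum is output with probability at least $e^{-C_1\theta k}$, where $k=|\partial B|$.

For a set $U$ contained in $B$ or in $\bar B$, put

$$m(U)=|\partial U\cap\partial B|,\qquad i(U)=|\partial U\setminus\partial B|.$$

The function $m$ is additive, and its values on the singletons sum to $2k$. The output is $B$ if no edge of $\partial B$ is ever chosen. During such a run, each selected part is a proper subset of one side, so $i(U)\ge\Delta/16$.

Compare the process with the one that always chooses uniformly from $\partial U\setminus\partial B$. The likelihood ratio of a run is $\prod_U i(U)/|\partial U|$. It therefore suffices to prove, for every run that avoids $\partial B$, that

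$$\sum_{U\text{ selected}}\log\Big(1+\frac{m(U)}{i(U)}\Big)\le C_1\theta k.\tag{8}$$

A selected part either merges with a free part at least as large, or ceases to be free. So two selected parts are either disjoint, or one contains the other and is at least twice as large. Define $s^*$ by $\Delta(s^*/\Delta)^\alpha=w$. We divide the selected parts into three classes.

*Parts with $|U|>n/2$.* There is at most one. It contributes at most $16k/\Delta$ to (8).

*Parts with $|U|\le n/2$ and $|U|<s^*$.* Since $\log(1+z)\le z/\sqrt{1+z}$, such a part contributes at most $4m(U)/\sqrt{\Delta|\partial U|}$. If $|U|\le\Delta/2$, then $|\partial U|\ge\Delta|U|/2$, because $G$ is simple. If $|U|>\Delta/2$, we use $|\partial U|\ge c_1\Delta(|U|/\Delta)^\alpha$ from Lemma 5(a). The sum of $1/\sqrt{\Delta|\partial U|}$ over the parts containing a fixed vertex is thus bounded by two geometric series, with total at most $C/\Delta$. This class contributes at most $Ck/\Delta$.

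*Parts with $s^*\le|U|\le n/2$.* Every set in this size range has at least $c_1w$ boundary edges. A vertex lies in at most $\log_2n$ parts of this class, so

$$\sum_U m(U)\le2k\log_2n.\tag{9}$$

The parts with $i(U)\ge c_1w/4$ therefore contribute at most $Ck(\log n)/w$.

Call the other parts of this class *pinched*. They form a forest under inclusion. A pinched part $U$ with no child has $m(U)\ge c_1w/2$. If $U$ has exactly one child $U'$, then $s^*\le|U\setminus U'|\le n/2$ and

$$i(U\setminus U')\le i(U)+i(U')<c_1w/2,$$

so $m(U\setminus U')\ge c_1w/2$. The sets arising in these two cases are pairwise disjoint, so there are at most $4k/(c_1w)$ of them. The nodes with two or more children are no more numerous than the leaves. Hence there are at most $8k/(c_1w)$ pinched parts.

Since $\log(1+z)\le\sqrt z$, a pinched part contributes at most $4\sqrt{m(U)/\Delta}$. By (9) and the Cauchy–Schwarz inequality, the pinched parts contribute at most

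$$Ck\sqrt{\frac{\log n}{w\Delta}}\le Ck\theta .$$

This proves (8). $\square$

An *arc* is an oriented edge. Let $\vec\partial B$ be the set of arcs from $B$ to $\bar B$. We now break an arbitrary boundary into firm ones, at the price of adding some arcs.

**Lemma 7** *Let $\emptyset\ne W\ne V$. There are firm sets $B_1,\dots,B_N$, not necessarily distinct, and a labeling of the arcs of each $\vec\partial B_j$ as original or added, such that:*

**(a)** *The function $\sum_j1_{B_j}-1_W$ is constant.*

**(b)** *The original arcs are the arcs of $\vec\partial W$, and each is original in exactly one $\vec\partial B_j$.*

**(c)** *The added arcs are matched in pairs. Each pair consists of an arc $(u,v)$ of some $\vec\partial B_i$ and the arc $(v,u)$ of some $\vec\partial B_j$ with $j\ne i$.*

**(d)** *Each $B_j$ shares at most $\Delta/8$ pairs with $B_1,\dots,B_{j-1}$ together.*

**Proof:** We build a binary tree of sets with root $W$, all of whose boundary arcs are original. Suppose that a node $B$ is not firm.

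- If $B$ splits into two parts joined by fewer than $\Delta/16$ edges, let these parts be its children $B'$ and $B''$.
- Otherwise $\bar B$ has such a split. Let $B'$ and $B''$ be the complements of its two parts.

In both cases $1_{B'}+1_{B''}-1_B$ is constant. Each arc of $\vec\partial B$ belongs to exactly one child, and keeps its label and its partner. The other boundary arcs of the children are the two orientations of the edges across the split, one orientation in each child. Label them as added and pair them.

We have $|\partial B'|+|\partial B''|<|\partial B|+\Delta/8$. By (6), each child has a smaller boundary than $B$. So the tree is finite, and its leaves satisfy (a)–(c).

A pair shared by two leaves was created at their last common ancestor. Any $m$ leaves have $m-1$ such ancestors in all, so they share fewer than $m\Delta/16$ pairs among themselves. One of them is therefore in fewer than $\Delta/8$ of these pairs. Starting from all the leaves, repeatedly remove such a leaf and give it the last unused index. This gives (d). $\square$

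# 6 A Peierls Argument without Spin Symmetry

In this section we prove Theorem 3. Let $W$, $\pi$ and $J$ be as in its statement, and put $\nu(A)=\pi(A)e^{J|\partial A|}$.

We use the following theorem of Rinott and Saks [27] and of Aharoni and Keich [1]. For sets $W_1,\dots,W_m\subset V$, let $W^{(i)}$ be the set of vertices that lie in at least $i$ of them. If nonnegative functions $f_i,f_i'$ on the subsets of $V$ satisfy $\prod_if_i(W_i)\le\prod_if_i'(W^{(i)})$ for all $W_1,\dots,W_m$, then

$$\prod_i\sum_Af_i(A)\le\prod_i\sum_Af_i'(A).\tag{10}$$

**Lemma 8** *Let $B_1,\dots,B_t$ be any subsets of $V$. Put $S=\bigcup_i\vec\partial B_i$ and $k=\sum_i|\partial B_i|$. Then*

$$\mathbf E\exp\big(2J|S\cap\vec\partial W|-Jk\big)\le1 .$$

**Proof:** For $g\in\mathrm{Aut}(G)$, put

$$f_g(A)=\pi(A)\exp\big(2J|gS\cap\vec\partial A|-Jk\big).$$

By invariance, each $\sum_Af_g(A)$ equals the expectation in the lemma. By (10), it suffices to show that every family $(W_g)$ of sets indexed by $\mathrm{Aut}(G)$ satisfies

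$$\prod_gf_g(W_g)\le\prod_i\pi(W^{(i)}).\tag{11}$$

For an arc $(x,y)$, define

$$\begin{aligned}
a_{xy}&=\#\{g:(x,y)\in\vec\partial W_g\},\\
b_{xy}&=\#\{g:(x,y)\in gS\cap\vec\partial W_g\},\\
s_{xy}&=\#\{(g,i):(x,y)\in\vec\partial(gB_i)\}.
\end{aligned}$$

Clearly $b_{xy}\le\min\{a_{xy},s_{xy}\}$. Transitivity gives

$$s_{xy}-s_{yx}=\sum_{g,i}\big(1_{gB_i}(x)-1_{gB_i}(y)\big)=0 .$$

Consequently

$$\sum_g\big(2|gS\cap\vec\partial W_g|-k\big)=2\sum_{xy\in E}(b_{xy}+b_{yx}-s_{xy})\le2\sum_{xy\in E}\min\{a_{xy},a_{yx}\}.$$

The edge $xy$ lies in $a_{xy}+a_{yx}$ of the sets $\partial W_g$, and in $|a_{xy}-a_{yx}|$ of the sets $\partial W^{(i)}$. So the right side equals $\sum_g|\partial W_g|-\sum_i|\partial W^{(i)}|$, and

$$\prod_gf_g(W_g)\le e^{-J\sum_i|\partial W^{(i)}|}\prod_g\nu(W_g).$$

Now repeatedly replace two incomparable sets of the family by their union and intersection. This increases the sum of the squared sizes, so the process ends, and it ends at the family $(W^{(i)})$. No step decreases the product of the values of $\nu$. This proves (11). $\square$

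Added arcs are penalized in Lemma 8, and a single set of Lemma 7 may have mostly added arcs. We recover this loss by summing over ways of attaching the partners of those arcs.

**Proof of Theorem 3:** Put

$$\varepsilon=e^{-J\Delta/16},\qquad\lambda=\frac{Jh}{4n}.$$

Choose $C_0\ge16C_1$ large enough that $\varepsilon\le1/100$.

For distinct vertices $x,y$, define a *tree at $(x,y)$* recursively. It consists of a firm set $B$ with $x\in B$ and $y\notin B$, together with, for each arc $(u,v)\in\vec\partial B$, either nothing or a tree at $(v,u)$. Trees are finite. A *forest* $F$ assigns to each ordered pair of distinct vertices either nothing or a tree at that pair.

Let $k(F)$ be the sum of $|\partial B|$ over the nodes of $F$, and let $S(F)$ be the union of their sets $\vec\partial B$. Define

$$\rho(F)=\lambda^{\#\text{roots}}\,(2J)^{\#\text{other nodes}}\,e^{-Jk(F)/4},$$

$$X_F(W)=\exp\big(2J|S(F)\cap\vec\partial W|-Jk(F)\big).$$

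We will show that

$$\sum_F\rho(F)\le e^{\lambda\varepsilon n^2}\tag{12}$$

and that, for every set $W$,

$$\sum_F\rho(F)X_F(W)\ge e^{\lambda|W||\bar W|}.\tag{13}$$

Lemma 8 gives $\mathbf EX_F\le1$, so these two bounds imply (1). Then (2) follows from Markov's inequality, because $(0.09-0.01)/4=1/50$.

*Proof of (12).* We claim that the trees at a given pair have total weight at most $\varepsilon$, omitting the factor $\lambda$. Use induction on a bound for the height. By the inductive assumption, (6) and Lemma 6, the total is at most

$$\sum_Be^{-J|\partial B|/4}(1+2J\varepsilon)^{|\partial B|}\le\sum_Be^{-J|\partial B|/8}\le\varepsilon\sum_Be^{-J|\partial B|/16}\le\varepsilon .$$

Here $B$ ranges over the possible roots. Hence $\sum_F\rho(F)\le(1+\lambda\varepsilon)^{n^2}$, which gives (12).

*Proof of (13).* If $W$ is $\emptyset$ or $V$, the empty forest suffices. Otherwise take $B_1,\dots,B_N$ from Lemma 7, and put $k_j=|\partial B_j|$. Let $I_j$ be the set of pairs $(x,y)$ for which $j$ is the first index with $x\in B_j$ and $y\notin B_j$. By Lemma 7(a) and the definition of $h$,

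$$\sum_j|I_j|\ge|W||\bar W|,\qquad\lambda|I_j|\le\lambda|B_j||\bar B_j|\le Jk_j/4 .$$

Build a forest by considering $j=1,\dots,N$ in turn. Let $n_j$ be the number of added pairs that $B_j$ shares with the sets already inserted. By Lemma 7(d), $n_j\le\Delta/8$. At step $j$ we make one of the following choices:

- omit $B_j$;
- insert it as a root at one of the pairs in $I_j$;
- insert it as a child along one of those $n_j$ added pairs.

Each available position can be filled at only one step. So different sequences of choices give different forests.

Let $\mathcal A$ be the set of inserted indices, and let $a$ be the total number of added arcs of the inserted sets. Each such arc is paired with an earlier set or with a later one. Therefore

$$a\le|\mathcal A|\Delta/8+\sum_{j=1}^N n_j .$$

By Lemma 7(b), $|S(F)\cap\vec\partial W|\ge k(F)-a$. Using $\Delta\le k_j$, we obtain

$$\rho(F)X_F(W)\ge\lambda^{\#\text{roots}}(2J)^{\#\text{other nodes}}\prod_{j\in\mathcal A}e^{Jk_j/2}\prod_{j=1}^Ne^{-2Jn_j}.$$

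Put $z_j=\lambda|I_j|+2Jn_j$, so that $z_j\le Jk_j/2$. Whatever the earlier choices were, the factors belonging to step $j$, summed over the choices at that step, give

$$e^{-2Jn_j}\big(1+z_je^{Jk_j/2}\big)\ge e^{-2Jn_j}\big(1+z_je^{z_j}\big)\ge e^{z_j-2Jn_j}=e^{\lambda|I_j|}.$$

Summing over the choices from step $N$ back to step 1 proves (13). $\square$

# 7 The Potts Model on a Transitive Graph

Let $W=\sigma^{-1}(1)$, where $\sigma$ has law $\mu$. Its law $\pi$ is invariant under $\mathrm{Aut}(G)$.

**Lemma 9** *For $q\ge2$, the function $A\mapsto\pi(A)e^{\beta|\partial A|/2}$ is log-supermodular.*

**Proof:** For $F\subset E$, put

$$Z(F)=\sum_{\xi\in[q-1]^V}\exp\big(\beta\,\#\{xy\in F:\xi_x=\xi_y\}\big).$$

For $xy\notin F$,

$$\frac{Z(F\cup\{xy\})}{Z(F)}=1+(e^\beta-1)\Pr{}_F(\xi_x=\xi_y),$$

where $\Pr_F$ is the $(q-1)$-state Potts distribution on $(V,F)$. This probability is nondecreasing in $F$, by monotonicity of the random-cluster measure in its edge parameters [19]. So $Z$ is nondecreasing and log-supermodular.

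Let $E(A)$ be the set of edges inside $A$. Since $E(A\cap A')=E(A)\cap E(A')$ and $E(A\cup A')\supset E(A)\cup E(A')$, the function $Z(E(A))$ is log-supermodular in $A$. The same then holds for $Z(E(\bar A))$. Finally,

$$\pi(A)\propto e^{\beta|E(A)|}(q-1)^{-|A|}Z(E(\bar A)),\qquad 2|E(A)|=\Delta|A|-|\partial A| ,$$

and factors exponential in $|A|$ do not affect log-supermodularity. $\square$

**Proof of Theorem 1:** The assumption on $w$ gives $\theta\le2/\Delta$. Take $q_0=\max\{100,e^{16C_0}\}$. By Lemma 9, Theorem 3 applies with $J=\beta/2$ whenever $\beta\ge(\log q)/(4\Delta)$.

Partition the colorings according to the size of the largest color class:

$$\begin{aligned}
\Omega_{\rm ord}&:\ \text{more than }9n/10,\\
\Omega_{\rm mid}&:\ \text{in }[n/10,\,9n/10],\\
\Omega_{\rm dis}&:\ \text{less than }n/10.
\end{aligned}$$

We first locate $\beta_G$. At $\beta=(\log q)/(2\Delta)$, the conditional probability of any color at a vertex, given all other colors, is at most $e^{\beta\Delta}/q=q^{-1/2}$. So two distinct vertices agree with probability at most $q^{-1/2}$. On $\Omega_{\rm ord}$, at least $4/5$ of the pairs of distinct vertices agree. Hence $\mu(\Omega_{\rm ord})<1/2$.

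For $\beta\ge64(\log q)/\Delta$, inequality (1) and Jensen's inequality give $\mathbf E|W||\bar W|\le n^2/q^2$. Summing over colors, two independent uniform vertices disagree with probability at most $1/q$. Outside $\Omega_{\rm ord}$ they disagree with conditional probability at least $1/10$. Hence $\mu(\Omega_{\rm ord})\ge1-10/q>1/2$.

Let $\beta_G$ be the largest $\beta$ with $\mu(\Omega_{\rm ord})=1/2$. It lies in the stated interval, and $\mu(\Omega_{\rm ord})\ge1/2$ for all $\beta\ge\beta_G$. For every $\beta$ considered in (a) or (b), inequality (2) gives

$$\mu\big(n/10\le|W|\le9n/10\big)\le e^{-\beta w/100}.\tag{14}$$

**(a)** By stationarity and (14),

$$Q(\Omega_{\rm ord},\Omega_{\rm mid})\le\mu(\Omega_{\rm mid})\le qe^{-\beta w/100}.$$

We must also bound direct jumps to $\Omega_{\rm dis}$. Such a jump requires all components of $\omega$ to have fewer than $n/10$ vertices. Condition on such an $\omega$ in the Edwards–Sokal distribution, and reveal the colors of its components in $\sigma$ one at a time. They are independent and uniform.

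When the number of revealed vertices of color 1 first reaches $n/10$, it is below $n/5$. By Markov's inequality, the remaining components add more than $7n/10$ with probability at most $10/(7q)\le1/2$. Therefore

$$\Pr\big(|W|>9n/10\mid\omega\big)\le\Pr\big(n/10\le|W|\le9n/10\mid\omega\big).$$

Averaging over these $\omega$ and summing over colors gives $Q(\Omega_{\rm ord},\Omega_{\rm dis})\le qe^{-\beta w/100}$. The flow between $\Omega_{\rm ord}$ and its complement, in either direction, is thus at most $2qe^{-\beta w/100}$.

For any nonempty event, the derivative in $\beta$ of its log-probability is at most $|E|=\Delta n/2$ in absolute value. So in the stated window, $\Omega_{\rm ord}$ and its complement both have probability at least $\frac12e^{-\beta_Gw/400}$. Also $\beta\ge0.995\beta_G$, because $h\le\Delta$. Applying (3) to the less likely of the two sets,

$$\tau_{SW}\ge\frac{e^{\beta w/100-\beta_Gw/400}}{16q}\ge\frac{e^{\beta_Gw/200}}{16q}\ge\frac{q^{w/(400\Delta)}}{16q}.$$

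**(b)** Let $S=\{|W|>9n/10\}$. By symmetry of the colors, $1/(2q)\le\mu(S)\le1/q$. A step that leaves $S$ and recolors at most $4n/5$ vertices must enter the event in (14). By stationarity, $Q(S,\bar S)\le e^{-\beta w/100}$. Now apply (3). $\square$

Given Lemma 5(b), the upper bounds follow from the canonical path arguments of Ge and Štefankovič [15] and of Berger, Kenyon, Mossel and Peres [4].

**Proof of Theorem 2:** Take the sweep $(X_i)$ of Lemma 5(b), and order the vertices so that each $X_i$ is an initial segment. At $\beta=0$ the Swendsen–Wang chain mixes in one step, so for that chain we assume $\beta>0$. Note that

$$\log(1/\mu_{\min})\le n\log q+\beta|E|.\tag{15}$$

**(a)** Order the edges by their later endpoints. Let $F$ be the set of edges before a given edge $e$, and suppose that the later endpoint of $e$ lies in $X_{i+1}\setminus X_i$. A vertex that meets both $F$ and $E\setminus F$ lies in $X_{i+1}\setminus X_i$, or is the inner end of an edge of $\partial X_i$. So there are at most $\ell=Cw$ such vertices. For $A\subset F$ and $B\subset E\setminus F$, it follows that

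$$0\le\kappa(A\cup B)-\kappa(A)-\kappa(B)+n\le\ell .\tag{16}$$

In the bond chain, join $\omega$ to $\omega'$ by correcting the edges in order. Suppose the path uses the transition $(\zeta,\zeta')$ that changes $e$. Then $\zeta$ agrees with $\omega'$ on $F$ and with $\omega$ elsewhere. Let $\zeta^*$ agree with $\omega$ on $F$ and with $\omega'$ elsewhere. Given the transition, $\zeta^*$ determines $(\omega,\omega')$, and (16) gives

$$\phi(\omega)\phi(\omega')\le q^{2\ell}\phi(\zeta)\phi(\zeta^*).$$

The configurations $\zeta^*$ and $\zeta'$ agree at $e$. Under $\phi$, the edge $e$ is present with probability at most $p$, and absent with probability at most $q(1-p)$. The bond chain inserts it with probability at least $p/(q|E|)$, and deletes it with probability $(1-p)/|E|$. So (5) holds with $\varrho=|E|q^{2\ell+1}$. By Lemma 1, the Swendsen–Wang chain has

$$\gamma^{-1}\le|E|^2q^{2\ell+1}.$$

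Put $T=\lceil q\log(16|E|)\rceil$. For $\beta\le\log(16|E|T)$, the claim follows from (4) and (15).

For larger $\beta$, the first $T$ steps can be coupled with those of the chain with $p=1$, with failure probability at most $1/16$. In that chain an edge becomes monochromatic with probability at least $1/q$ at each step, and then stays so. After $T$ steps its law is therefore within $1/16$ of the uniform distribution on constant colorings. So the law of the true chain at time $T$ is within $1/8$ of that distribution, from every initial law, including $\mu$. Hence $\tau_{SW}\le T$.

**(b)** Every initial segment of the vertex order has at most $k=Cw\Delta/\Delta_0$ boundary edges. Join $\sigma$ to $\sigma'$ by correcting the colors in order. Define the two hybrid colorings $\zeta,\zeta^*$ as in (a), with an initial segment of vertices in place of $F$. They satisfy

$$\mu(\sigma)\mu(\sigma')\le e^{2\beta k}\mu(\zeta)\mu(\zeta^*).$$

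Both Glauber dynamics and the vertex chain make each single-vertex change with probability at least $e^{-\beta\Delta}/(qn)$. By (5), both have

$$\gamma^{-1}\le n^2q\,e^{2\beta k+\beta\Delta}.$$

Glauber dynamics is an average of projections, so its eigenvalues are nonnegative. Lemma 1, (4), (15) and $w\ge2\Delta$ complete the proof. $\square$

**Proof of the Corollary:** In (a), the upper bound is Theorem 2(a). The lower bound follows from Theorem 1(a) when $w\ge\Delta\log n$, and from $\tau_{SW}\ge1$ otherwise. In (b), combine Theorem 1(a) with Theorem 2(b), using $\Delta_0=\Delta$ and $\beta_G\le64(\log q)/\Delta$. The prefactors are absorbed because $w/\Delta\ge\log n$. $\square$

# Appendices

## A Proof of Lemma 3

If $H$ has diameter at most $R$, then $N(R)$ is the number of vertices and there is nothing to prove. Otherwise, by transitivity, every vertex is the midpoint of a geodesic of length $R$.

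Put $N_i=N((3^i-1)/2)$. Balls of radius $(3^i-1)/2$ are disjoint if their centers are at least $3^i$ apart. Placing three of them along a geodesic shows that $N_{i+1}\ge3N_i$ for $i\le2m$. Since

$$N_{2m+1}\le N(R)<12^mN_1,$$

some odd $i\le2m-1$ has $N_{i+2}<12N_i$. For this $i$ we also have $N_{i+1}<4N_i$. Put $L=3^i\le R/12$. Packing balls of radius $(L-1)/2$ gives two facts:

**(i)** No vertex has three vertices at distance $L$ from it that are pairwise at least $L$ apart.

**(ii)** Among any twelve vertices at distance $2L$ from $o$, repetitions allowed, two are less than $L$ apart.

We claim that the sphere of radius $a$ about $o$ is covered by eleven balls of radius $4L$. This is clear if $a<2L$. For $a\ge2L$, it suffices to show that among any twelve vertices of the sphere, two are within distance $4L$.

Join the twelve vertices to $o$ by geodesics, parametrized from $o$. By (ii), two of them, $\gamma$ and $\gamma'$, are less than $L$ apart at time $2L$. Let $u\ge2L$ be the first time at which $\gamma'(u)$ is at distance $L$ from the path $\gamma$, and put $u=a$ if there is no such time. Let $\gamma(v)$ be a point of $\gamma$ nearest to $\gamma'(u)$. Then $|u-v|\le L$, so $v\ge L$.

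We also have $v\ge a-L$. This is immediate if $u=a$. If $u<a$ and $v<a-L$, the vertices $\gamma(v-L)$, $\gamma(v+L)$ and $\gamma'(u)$ contradict (i) at $\gamma(v)$. It follows that $u\ge a-2L$, and

$$\mathrm{dist}_H(\gamma(a),\gamma'(a))\le L+L+2L=4L .$$

This proves the claim.

Every vertex of the set in the lemma is within distance $R/2$ of the sphere. So that set is covered by eleven balls of radius $4L+R/2\le R$. $\square$

## B Proof of Lemma 4

For an integer $m\ge1$, put

$$R=4\cdot9^m,\qquad r=\frac1{2R},\qquad j=1+8mR,\qquad M=5j .$$

Fix $m$ so large that $40j<12^m$. Then $e^{-r(j-1)}=e^{-4m}\le1/(20j)$.

Let $A$ attain $h(s)=\eta$, and take $\delta$ and $Y$ from Lemma 2. The hypothesis on $\psi$ says that

$$h(s/M)\ge M\eta/2=5j\eta/2 .$$

By Lemma 2(c) and Markov's inequality, $|Y|\le s/M$ has probability at most $2/5$. Hence, for every $x$,

$$\sum_y(1-\delta(x,y))^j=\mathbf E|Y|\ge\frac{s}{10j}.$$

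By Lemma 2(a), the vertices with $\delta(x,y)>r$ contribute at most $e^{-r(j-1)}|A|\le s/(20j)$ to this sum. So at least $s/(20j)$ vertices $y$ have $\delta(x,y)\le r$.

Let $H$ be the graph on $V$ in which distinct vertices are adjacent when $\delta(x,y)\le r$. It is vertex-transitive. It contains $G$, because $\eta/\Delta_0\le r$, and so it is connected. We have just shown that $N(1)\ge s/(20j)$. A ball of radius $R$ in $H$ has $\delta$-radius at most $1/2$, so Lemma 2(a) gives

$$N(R)\le2|A|\le2s<12^mN(1).$$

Fix a vertex $o$. By Lemma 3, each annulus $\{y:a\le\mathrm{dist}_H(o,y)\le a+R/2\}$ has at most $22s$ vertices.

Let $B(a)$ be the ball of radius $a$ about $o$ in $H$. We find a set between $B(a)$ and $B(a+R/2)$ with small boundary in $G$. Let $f(y)$ be the least total $\delta$-length of a path in $H$ from $B(a)$ to $y$. For $0\le u\le1/20$, put $U_u=\{y:f(y)\le u\}$.

Two consecutive steps of total $\delta$-length at most $r$ can be replaced by at most one step, without increasing the length. So a path of length at most $u$ can be shortened to at most $1+2u/r\le1+R/5$ steps. Thus $U_u$ contains $B(a)$, and all its vertices are within distance $a+1+R/5$ of $o$.

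Since $2+R/5\le R/2$, every edge of $G$ in some $\partial U_u$ has an end in the annulus. An edge $xy$ lies in $\partial U_u$ for a set of values $u$ of measure at most $|f(x)-f(y)|\le\delta(x,y)$. By Lemma 2(a),

$$\int_0^{1/20}|\partial U_u|\,du\le22s\eta=22\psi(s).$$

So some $U_u$ has $|\partial U_u|\le440\psi(s)$.

Choose one such set for each of $a=0,R/2,R,\dots$. These sets increase and eventually equal $V$. The first lies in one annulus, and each increment lies in the union of two. Preceded by $\emptyset$, they form a $(440\psi(s),44s)$-sweep of $V$. $\square$
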